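# Sharp bounds on the projected gradient of Newton-GMRES methods for normal Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton-GMRES method with quasi-conjugate-gradient backtracking (NGQCGB) of An and Bai replaces the gradient $g=F'(x)^TF(x)$ by its projection $\tilde g$ onto the GMRES subspace. Its convergence theory uses a lower bound on $\|\tilde g\|/\|g\|$ of order $1/\kappa$, where $\kappa$ is the condition number of the Jacobian. We ask how much of the gradient the subspace must contain when $\kappa$ is unbounded. Suppose that the Jacobian is normal and that $m$ GMRES steps meet a forcing term $\eta<1$. We prove that $\|g-\tilde g\|\le\eta^{1/m}\|g\|$, and that
$$\frac{\|\tilde g\|}{\|g\|}\ge c\sqrt{1-\eta^2}\,\max\left\{\kappa^{-3/4},\left(\frac{\|g\|}{\|F'\|\,\|F\|}\right)^3\right\}$$
with an absolute constant $c>0$. The first bound is attained, and the exponents $3/4$ and $3$ are best possible. For general Jacobians we study a regularized NGQCGB method, assuming standard smoothness and that GMRES meets the forcing terms. Every limit point with a range-symmetric Jacobian is then stationary, and this conclusion holds for no other limiting Jacobian.

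*MSC:* 65H10; 65F10; 30E10

*Keywords:* Systems of nonlinear equations; Inexact Newton method; GMRES; Projected gradient; Normal matrix; Singular Jacobian

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. We are concerned with the system
$$F(x)=0 .$$
At an iterate $x_k$, a Newton-GMRES method runs GMRES [18] until it finds a step $\bar s_k$ that satisfies the inexact Newton condition [10]
$$\|F(x_k)+F'(x_k)\bar s_k\|\le\bar\eta_k\|F(x_k)\|,\qquad \bar\eta_k\le\eta_{\max}<1. \tag{1}$$
Only products of the Jacobian with vectors are needed. For the same reason the gradient $g_k=F'(x_k)^TF(x_k)$ of the merit function $f=\frac12\|F\|^2$ is unavailable, since it involves the transpose. Its projection $\tilde g_k$ onto the Krylov subspace, however, can be read from the first row of the Hessenberg matrix.

Brown and Saad [4,5] and Bellavia and Morini [2] use $\tilde g_k$ for globalization. In the NGQCGB method of An and Bai [1], a poor Newton direction is abandoned for a direction in the plane spanned by $\tilde g_k$ and the previous step. The link between the two gradients is the estimate
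$$\|\tilde g_k\|\ge\frac{1-\eta_{\max}}{(1+\eta_{\max})\,\kappa(F'(x_k))}\,\|g_k\|; \tag{2}$$
see [5, Corollary 3.5] and [1, Lemma 4.1]. Accordingly, the convergence theorem of [1] assumes a limit point with a nonsingular Jacobian.

The alternative direction is most needed when the Jacobian is nearly singular, and there (2) gives no information. This raises the following question. *Does condition (1) force the Krylov subspace to contain a definite part of the gradient, however ill-conditioned the Jacobian is?*

For symmetric Jacobians the gradient lies in the second Krylov subspace, and minimum residual Newton methods can handle singularity [17]. Without symmetry, forward products reveal little in general [13]. Even a linear system with condition number one may need a number of them proportional to $n$ [11]. For normal matrices whose spectrum omits a sector, the number needed was recently determined in [9]. Our question is complementary to these results. We assume nothing about the spectrum, and ask what the subspace contains once GMRES has reduced the residual by a fixed factor.

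We obtain the following answers.

* For normal Jacobians, the relative error in $\tilde g_k$ is at most the average convergence factor of GMRES, and equality can occur. A weaker form holds for all range-symmetric Jacobians, which include the nonsingular ones (Theorem 3.1).
* For normal Jacobians scaled so that $\|F'(x_k)\|=\|F(x_k)\|=1$, we have $\|\tilde g_k\|\ge c\sqrt{1-\eta_{\max}^2}\,\|g_k\|^4$. The constant does not depend on the dimension, the condition number or the number of GMRES steps. It follows that $\kappa$ in (2) can be replaced by a constant times $\kappa^{3/4}$ (Theorem 3.2). Both exponents are optimal. This is the main result.
* For a regularized NGQCGB method, under Assumptions A1 and A2 below, the limiting Jacobians that guarantee stationarity are exactly the range-symmetric ones (Theorem 4.1 and Proposition 4.1). This is a nonlinear counterpart of a theorem of Brown and Walker [6] on GMRES for singular systems; see also [15].

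We know of no earlier lower bound on $\tilde g_k$ for general normal Jacobians that follows from (1) and is free of $\kappa$.

Section 2 fixes the notation and recalls the NGQCGB method. The bounds are established in Section 3 and applied to the nonlinear iteration in Section 4. Section 5 gives examples that show their sharpness and the need for regularization, and Section 6 contains concluding remarks.

## 2. Preliminaries

Vector and matrix norms are Euclidean, and $e_j$ is the $j$th unit vector. Arithmetic and Jacobian-vector products are exact. GMRES starts from zero and uses neither restarting nor preconditioning.

For $A\in\mathbb R^{n\times n}$ and $0\ne b\in\mathbb R^n$, put
$$\mathcal K_m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\},\qquad \rho_m=\min_{s\in\mathcal K_m}\frac{\|b-As\|}{\|b\|},\qquad\rho_0=1.$$
We write $g=A^Tb$, and $\tilde g$ denotes the orthogonal projection of $g$ onto $\mathcal K_m$. In the application $A=F'(x_k)$ and $b=F(x_k)$, so that (1) reads $\rho_m\le\bar\eta_k$.

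The matrix $A$ is *range-symmetric* if $A$ and $A^T$ have the same null space. Equivalently, $A^T=XA$ for some matrix $X$. If $A$ is normal, then $\|A^Tv\|=\|Av\|$ for all $v$, so $X$ can be taken orthogonal.

**Lemma 2.1.** *Let $\rho_m\le\eta<1$, and define*
$$\tau=\frac{\|\tilde g\|}{\sqrt{1-\eta^2}\,\|b\|}. \tag{3}$$
*Then $\tau>0$, and $\mathcal K_m$ contains a unit vector $w$ with $\|Aw\|\le\tau$. In particular, $\tau\ge\sigma_{\min}(A)$.*

**Proof.** Let $s$ attain $\rho_m$. Then $As$ is the orthogonal projection of $b$ onto $A\mathcal K_m$. Hence $\|As\|\ge\sqrt{1-\eta^2}\,\|b\|$ and
$$\|As\|^2=b^TAs=\tilde g^Ts\le\|\tilde g\|\,\|s\|.$$
Take $w=s/\|s\|$. $\square$

We next recall the method of [1].

**Method 2.1 (NGQCGB).** Choose $x_0$, $\eta_{\max}\in[0,1)$, $0<\alpha<\beta<1$, $0<\theta_l<\theta_u<1$ and a positive integer $N_b$. Put $\Delta_{-1}=0$. For $k=0,1,\dots$:

1. Choose $\bar\eta_k\in[0,\eta_{\max}]$. Run GMRES until (1) holds, and let $m_k\le n$ be the number of steps.
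2. Starting from $t=1$, make at most $N_b$ reductions $t:=\theta t$ with $\theta\in[\theta_l,\theta_u]$. As soon as
$$\|F(x_k+t\bar s_k)\|\le[1-\alpha t(1-\bar\eta_k)]\,\|F(x_k)\|,$$
put $\Delta_k=t\bar s_k$ and go to step 4.
3. Let $d_k$ minimize $\|F(x_k)+F'(x_k)d\|$ over $\Omega_k=\operatorname{span}\{\tilde g_k,\Delta_{k-1}\}$. Starting from $\Delta_k=d_k$, multiply $\Delta_k$ by factors in $[\theta_l,\theta_u]$ until
$$f(x_k+\Delta_k)\le f(x_k)+\alpha g_k^T\Delta_k,\qquad \nabla f(x_k+\Delta_k)^T\Delta_k\ge\beta g_k^T\Delta_k. \tag{4}$$
4. Put $x_{k+1}=x_k+\Delta_k$.

## 3. Establishment of the bounds

### 3.1. A bound in terms of the convergence factor

The quotient $\rho_j/\rho_{j-1}$ is known to measure the angle between $\mathcal K_j$ and $A\mathcal K_j$; see Eiermann and Ernst [12]. A comparison of volumes transfers this information to $A^T\mathcal K_j$.

**Theorem 3.1.** *Let $A^T=XA$ and $\rho_m\le\eta<1$. Put $\Lambda_m=\max_{1\le j\le \min(m,n)}\sigma_1(X)\cdots\sigma_j(X)$, with the singular values in decreasing order. Then*
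$$\|\tilde g\|\ge\Lambda_m^{-1}\sqrt{1-\eta^{2/m}}\;\|g\|. \tag{5}$$
*In particular, if $A$ is normal, then*
$$\|g-\tilde g\|\le\eta^{1/m}\|g\|\qquad\text{and}\qquad\|\tilde g\|^2\ge\frac{1-\eta^2}{m}\,\|g\|^2. \tag{6}$$

**Proof.** There is a $j\le m$ with $\rho_{j-1}>0$ and $\rho_j/\rho_{j-1}\le\eta^{1/m}$. Since $\rho_j<\rho_{j-1}$, the vectors $Ab,\dots,A^jb$ are linearly independent. Let $V\in\mathbb R^{n\times j}$ be the Arnoldi basis of $\mathcal K_j$, and set
$$H=V^TAV,\qquad M=V^TA^TAV,\qquad N=V^TAA^TV.$$
Then $M$ is positive definite and equals $\bar H^T\bar H$, where $\bar H$ is the $(j+1)\times j$ Hessenberg matrix.

The first $j-1$ Givens rotations of GMRES reduce $H$ to triangular form, with diagonal $t_1,\dots,t_{j-1},\xi$, say. The last rotation replaces $\xi$ by $(\xi^2+h_{j+1,j}^2)^{1/2}$, and its sine has modulus $\rho_j/\rho_{j-1}$ [18]. Therefore
$$\frac{(\det H)^2}{\det M}=\frac{\xi^2}{\xi^2+h_{j+1,j}^2}=1-\frac{\rho_j^2}{\rho_{j-1}^2}\ge1-\eta^{2/m}.$$

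Now $HH^T=V^TAVV^TA^TV\preceq N$, so $N$ is positive definite. Since $A^TV=XAV$, we also have $\det N\le\Lambda_m^2\det M$. The eigenvalues of $N^{-1/2}HH^TN^{-1/2}$ thus lie in $(0,1]$, and their product is at least $\Lambda_m^{-2}(1-\eta^{2/m})$. Each of them is at least as large as the product. Hence
$$HH^T\succeq\Lambda_m^{-2}(1-\eta^{2/m})\,N.$$
The $(1,1)$ entries of $HH^T$ and $N$ are $\|V^Tg\|^2/\|b\|^2$ and $\|g\|^2/\|b\|^2$. As $\|V^Tg\|\le\|\tilde g\|$, this proves (5).

For normal $A$ we may take $\Lambda_m=1$. Then (6) follows from Pythagoras' theorem and the inequality $1-y^m\le m(1-y)$ for $0\le y\le1$. $\square$

### 3.2. A bound independent of the number of steps

To remove $m$ we pass to the spectral measure of $A$ and $b$. The vector $g-\tilde g$ gives a complex measure that annihilates polynomials of degree less than $m$. We show that its Cauchy transform is small along a path from near the origin to infinity. We then cut the plane along this path and test the measure on fractional powers.

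The tools have classical antecedents. Cauchy transforms of annihilating measures are central to Thomson's work on polynomial approximation in the mean [19]. The next lemma is related to results on paths along which a subharmonic function is large [14]. The integral in Step 4 below is of the kind used for minimum modulus theorems for entire functions of order $1/2$ [3, Chapter 3].

We write $d^2\zeta$ for area measure in $\mathbb C$.

**Lemma 3.1.** *Let $Z\subset\mathbb C$ be finite, let $\omega\ge0$ be continuous on $\mathbb C\setminus Z$, and let $q$ be a polynomial. Suppose that $z_0\notin Z$, $q(z_0)\neq0$ and*
$$\frac1{2\pi|q(z_0)|}\int_{\mathbb C}\frac{|q(\zeta)|\,\omega(\zeta)}{|\zeta-z_0|}\,d^2\zeta<D<\infty .$$
*Then for every $T>|z_0|$ there is a simple polygonal arc in $\mathbb C\setminus Z$ from $z_0$ to the circle $|\zeta|=T$, meeting the circle only at its end, along which $\int\omega\,|d\zeta|<D$.*

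**Proof.** Let $l(\zeta)$ be the infimum of $\int\omega\,|d\zeta|$ over polygonal paths in $\mathbb C\setminus Z$ from $z_0$ to $\zeta$. Put $u=\max\{D-l,0\}$. This function is bounded and locally Lipschitz off $Z$. Moreover, $u(z_0)=D$ and $|\bar\partial u|=\frac12|\nabla u|\le\frac12\omega$ almost everywhere.

Suppose that $u$ vanishes for $|\zeta|\ge T$. Apply the Cauchy–Pompeiu formula to $qu$, after removing small discs about the points of $Z$. Since $qu$ is bounded, the boundary terms tend to zero with the radii. We obtain
$$D\,|q(z_0)|=\left|\frac1\pi\int_{\mathbb C}\frac{q\,\bar\partial u}{\zeta-z_0}\,d^2\zeta\right|<D\,|q(z_0)|,$$
a contradiction. Hence some path with $\int\omega\,|d\zeta|<D$ reaches the circle. Stop it at its first contact and erase its loops. $\square$

**Proposition 3.1.** *Let $\mu$ be a probability measure with finite support $Z\subset\mathbb C$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. Suppose that a polynomial $q$, a function $h$ and a number $\tau>0$ satisfy*
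$$\|q\|_\mu=1,\qquad\|zq\|_\mu\le\tau,\qquad\|h\|_\mu\le\tau,$$
*and that $\int(z-h)p\,d\mu=0$ for every polynomial $p$ with $\deg p\le\deg q$. Then*
$$\mu\{|z|\ge T\}\le C_0\sqrt{\tau/T}\qquad\text{for all }T>0, \tag{7}$$
*where $C_0$ is an absolute constant.*

**Proof.** By scaling we may assume $\tau=1$. The letter $C$ denotes absolute constants. Put
$$d\nu=(z-h)\,d\mu,\qquad\hat\nu(\zeta)=\int\frac{d\nu(z)}{\zeta-z}.$$

*Step 1. Construction of a path.* We have $\int_{|z|\ge2}|q|^2d\mu\le\frac14$. Hence $|q|^2\ge\frac34$ at some point of $Z$ with $|z|<2$. By continuity there is a $z_0\notin Z$ with $|z_0|<2$ and $|q(z_0)|>\frac12$.

The measure $\nu$ annihilates the polynomial $z\mapsto(q(\zeta)-q(z))/(\zeta-z)$. Together with the Cauchy–Schwarz inequality, this gives
$$q(\zeta)\hat\nu(\zeta)=\int\frac{q(z)\,d\nu(z)}{\zeta-z},\qquad\int|q|\,d|\nu|\le\|zq\|_\mu+\|h\|_\mu\|q\|_\mu\le2. \tag{8}$$
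For every $z$, splitting the plane according to whether $|\zeta-z|\ge|\zeta|$ shows that
$$\int_{\mathbb C}\frac{d^2\zeta}{(1+|\zeta|)^{3/2}|\zeta-z|}\le2\int_{\mathbb C}\frac{d^2\zeta}{(1+|\zeta|)^{3/2}|\zeta|}=8\pi. \tag{9}$$
By (8) and (9), Lemma 3.1 applies with $D=17$ to
$$\omega(\zeta)=|\zeta-z_0|\,(1+|\zeta|)^{-3/2}\,|\hat\nu(\zeta)|.$$
Take a large circle enclosing $Z$, and continue the resulting arc radially to infinity. Since $\omega=O(|\zeta|^{-3/2})$, the ray contributes less than $1$ if the circle is large enough.

For $|\zeta|\ge4$ we have $\omega\ge\frac13|\zeta|^{-1/2}|\hat\nu|$. We have thus found a simple polygonal path $\Gamma$ from $z_0$ to $\infty$ that avoids $Z$ and satisfies
$$\int_{\Gamma\cap\{|\zeta|\ge4\}}|\zeta|^{-1/2}\,|\hat\nu(\zeta)|\,|d\zeta|\le54. \tag{10}$$

*Step 2. An estimate at each radius.* Define
$$\ell(R)=\int\log\Big|1-\frac{|z|}R\Big|\,d\mu(z),\qquad W(x)=\max\{1,|1-x|^{-1/2}\},\qquad Y(x)=W(x)\log^2|1-x|.$$
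Fix $R\ge4$, different from the moduli of the points of $Z$, and put $\delta=\frac14R^{-1/4}$. Let $a$ be the last point of $\Gamma$ with $|a|=R$, and let $\Gamma_R$ be the part of $\Gamma$ from $a$ onward. The domain $\mathbb C\setminus\Gamma_R$ is simply connected and contains both $Z$ and the disc $|z|<R$. On it define the holomorphic functions
$$\phi(z)=(1-z/a)^{-\delta}\quad\text{with }\phi(0)=1,\qquad\psi(z)=\frac{\phi(z)-1}{z}.$$
Because $\delta$ is real, the modulus of $\phi$ does not depend on how $\Gamma$ winds:
$$|\phi(z)|=|1-z/a|^{-\delta}\le\big|1-|z|/R\big|^{-\delta}\le W(|z|/R)^{1/2}. \tag{11}$$
It follows that $|\psi(z)|\le5R^{-1}W(|z|/R)^{1/2}$. This is immediate for $|z|\ge R/2$, and the maximum principle gives it for $|z|<R/2$. Since $W\ge1$,
$$\|\psi\|_\mu\le\frac5R\int W(|z|/R)\,d\mu. \tag{12}$$

The jump of $\log(1-z/a)$ across $\Gamma_R$ is constant along the path, and near $a$ it equals $\pm2\pi i$. The two boundary values of $\phi$ therefore satisfy
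$$|\phi_+-\phi_-|=2\sin(\pi\delta)\,|\phi_\pm|\le2\pi\delta\,|\phi_\pm|.$$
Also, $\psi=O(|z|^{-1})$ at infinity and $\psi=O(|z-a|^{-\delta})$ at $a$. Cauchy's formula on the cut plane gives
$$\psi(z)=\frac1{2\pi i}\int_{\Gamma_R}\frac{\phi_+(\zeta)-\phi_-(\zeta)}{\zeta\,(\zeta-z)}\,d\zeta .$$
Integrating against $\nu$ and using (11), we get
$$\Big|\int\psi\,d\nu\Big|\le\delta E(R),\qquad E(R):=\int_{\Gamma\cap\{|\zeta|\ge R\}}W(|\zeta|/R)\,\frac{|\hat\nu(\zeta)|}{|\zeta|}\,|d\zeta|. \tag{13}$$

Now $\int(\phi-1)\,d\mu=\int\psi\,d\nu+\int h\psi\,d\mu$. Hence (11)–(13) yield
$$\int\Big(1-\big|1-|z|/R\big|^{-\delta}\Big)d\mu\le\operatorname{Re}\int(1-\phi)\,d\mu\le\delta E(R)+\frac5R\int W(|z|/R)\,d\mu.$$
By Taylor's theorem, for $y>0$,
$$\delta\log y\le1-y^{-\delta}+\delta^2\max\{1,y^{-\delta}\}\log^2y .$$
Apply this with $y=|1-|z|/R|$, integrate, and divide by $\delta$. The result is
$$\ell(R)\le E(R)+20R^{-3/4}\int W(|z|/R)\,d\mu+\tfrac14R^{-1/4}\int Y(|z|/R)\,d\mu. \tag{14}$$

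*Step 3. Integration over the radius.* For all $t\ge0$,
$$\int_0^tR^{-1/2}W(t/R)\,dR\le Ct^{1/2},\qquad\int_4^\infty R^{-5/4}W(t/R)\,dR\le C,\qquad\int_0^\infty R^{-3/4}Y(t/R)\,dR\le Ct^{1/4}.$$
The first and third estimates follow from the substitution $R=ty$. Here we use that $W$ and $Y$ are integrable near $1$, that $Y(x)=O(x^2)$ at $0$, and that $Y(x)=O(\log^2x)$ at infinity. For the second, note that $W(t/R)\le\sqrt2$ outside $t/2\le R\le2t$. That interval matters only when $t\ge2$, and it then contributes at most $Ct^{-1/4}$.

The first estimate, Tonelli's theorem and (10) show that $\int_4^\infty R^{-1/2}E(R)\,dR\le C$. The other two control the remaining terms of (14). For $R<4$ we use instead $\log|1-x|\le4x^{1/4}$, which gives $\ell(R)\le4R^{-1/4}\int|z|^{1/4}d\mu$. All these majorants of $\ell$ are nonnegative. Therefore, for every $T>0$,
$$\int_0^TR^{-1/2}\ell(R)\,dR\le C\Big(1+\int|z|^{1/4}\,d\mu\Big). \tag{15}$$

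*Step 4. Positivity.* The substitution $R=Ty^2$ gives
$$\int_0^TR^{-1/2}\log\Big|1-\frac tR\Big|\,dR=2\sqrt T\;G\big(\sqrt{t/T}\big),\qquad G(x)=(1+x)\log(1+x)+(1-x)\log|1-x|.$$
We have $G(0)=0$ and $G'(x)=\log\frac{1+x}{|1-x|}\ge0$. So $G\ge0$ on $[0,\infty)$, and $G\ge2\log2$ on $[1,\infty)$. The left side of (15) is therefore at least $4\log2\cdot\sqrt T\,\mu\{|z|\ge T\}$.

Let $S=\sup_{T>0}\sqrt T\,\mu\{|z|\ge T\}$, which is finite because $Z$ is bounded. Then
$$\int|z|^{1/4}d\mu=\int_0^\infty\mu\{|z|\ge y^4\}\,dy\le\int_0^\infty\min\{1,Sy^{-2}\}\,dy=2\sqrt S.$$
Thus (15) gives $S\le C(1+2\sqrt S)$, so $S$ is bounded by an absolute constant. $\square$

We can now prove the main result.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. If $A$ is normal and $\rho_m\le\eta<1$, then*
$$\|\tilde g\|\ge c\sqrt{1-\eta^2}\left(\frac{\|g\|}{\|A\|\,\|b\|}\right)^3\|g\|. \tag{16}$$
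*If $A$ is also nonsingular, then*
$$\|\tilde g\|\ge c\sqrt{1-\eta^2}\;\kappa(A)^{-3/4}\,\|g\|. \tag{17}$$

**Proof.** Assume $\|b\|=1$. Let $u_1,\dots,u_n\in\mathbb C^n$ be orthonormal eigenvectors of $A$, and let $\mu$ put mass $|u_i^*b|^2$ at the $i$th eigenvalue. For real polynomials $p_1,p_2$,
$$(p_1(A)b)^T\,p_2(A)b=\int\overline{p_1(z)}\,p_2(z)\,d\mu .$$
Take $\tau$ and $w$ from Lemma 2.1. Write $w=q(A)b$ and $\tilde g=p_0(A)b$, with real polynomials of degree less than $m$, and put $h(z)=\overline{p_0(z)}$. Then $\|q\|_\mu=1$, $\|zq\|_\mu\le\tau$ and $\|h\|_\mu=\|\tilde g\|\le\tau$. For $0\le j<m$,
$$\int(z-h)z^j\,d\mu=(g-\tilde g)^TA^jb=0.$$
Proposition 3.1 therefore applies, and
$$\|g\|^2=\int|z|^2d\mu=\int_0^{\|A\|}2T\,\mu\{|z|\ge T\}\,dT\le\tfrac43C_0\,\tau^{1/2}\|A\|^{3/2}.$$
Squaring and using (3) gives (16). If $A$ is nonsingular, Lemma 2.1 shows that $\|A\|\le\kappa(A)\tau$. Then $\|g\|^2\le\frac43C_0\,\tau^2\kappa(A)^{3/2}$, which gives (17). $\square$

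## 4. Convergence of a regularized NGQCGB method

A large projected gradient is useful only if the step achieves a corresponding decrease. Step 3 of Method 2.1 need not do so near a singular point, as Example 5.4 will show. We therefore apply the usual Levenberg–Marquardt regularization in the same plane.

**Method 4.1 (Regularized NGQCGB).** Fix $\lambda_0>0$, and replace step 3 of Method 2.1 by the following.

3′. For $\lambda=\lambda_0,2\lambda_0,4\lambda_0,\dots$, compute
$$d(\lambda)=\arg\min_{d\in\Omega_k}\ \|F(x_k)+F'(x_k)d\|^2+\lambda\|d\|^2 .$$
Let $\Delta_k$ be the first $d(\lambda)$ with $f(x_k+d(\lambda))\le f(x_k)+\alpha g_k^Td(\lambda)$.

Since $g_k^Td=F(x_k)^TF'(x_k)d$, this step uses only the products $F'(x_k)\tilde g_k$ and $F'(x_k)\Delta_{k-1}$, which Method 2.1 needs as well. We make two assumptions.

**A1.** On the level set $\mathcal L=\{x:f(x)\le f(x_0)\}$, the gradient $\nabla f$ is Lipschitz with constant $\gamma$, and $\|F'(x)\|\le L$.

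**A2.** At every iterate, $F(x_k)\ne0$ and GMRES attains (1).

Apart from the bound on $F'$, these hypotheses are also made in [1]. We do not assume a limit point with a nonsingular Jacobian. GMRES always attains (1) when $F'(x_k)$ is nonsingular.

**Lemma 4.1.** *Under A1 and A2, step 3′ terminates, and Method 4.1 satisfies*
$$f(x_k)-f(x_{k+1})\ge c_1\|\tilde g_k\|^2, \tag{18}$$
*where*
$$c_1=\min\Big\{\frac{\alpha\theta_l^{N_b}(1-\eta_{\max})}{2L^2},\ \frac{\alpha}{L^2+\lambda_*}\Big\},\qquad\lambda_*=\max\Big\{\lambda_0,\frac{\gamma}{1-\alpha}\Big\}.$$

**Proof.** By induction we may assume $x_k\in\mathcal L$. If step 2 succeeds, then $t\ge\theta_l^{N_b}$, and $f$ decreases by at least $\alpha\theta_l^{N_b}(1-\eta_{\max})f(x_k)$. Since $f(x_k)\ge\|g_k\|^2/(2L^2)$, (18) follows.

In step 3′, let the columns of $Q$ be an orthonormal basis of $\Omega_k$, and put $J=F'(x_k)$. Then
$$d=d(\lambda)=-Q(Q^TJ^TJQ+\lambda I)^{-1}Q^Tg_k .$$
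Because $\tilde g_k\in\Omega_k$ and $g_k^T\tilde g_k=\|\tilde g_k\|^2>0$, we have $\|Q^Tg_k\|\ge\|\tilde g_k\|$. Consequently,
$$-g_k^Td\ge\lambda\|d\|^2,\qquad-g_k^Td\ge\frac{\|\tilde g_k\|^2}{L^2+\lambda}>0. \tag{19}$$

Let $\lambda\ge\gamma/(2(1-\alpha))$. Let $t$ be the largest number in $[0,1]$ for which the segment from $x_k$ to $x_k+td$ lies in $\mathcal L$. It is positive because $d$ is a descent direction. By A1 and (19),
$$f(x_k+td)\le f(x_k)+tg_k^Td+\tfrac12\gamma t^2\|d\|^2\le f(x_k)+\alpha tg_k^Td<f(x_0).$$
The strict inequality forces $t=1$, so $d$ is accepted. The loop therefore stops with $\lambda\le\lambda_*$, and (19) gives (18). $\square$

**Theorem 4.1.** *Let $\{x_k\}$ be generated by Method 4.1 under A1 and A2.*

(i) *Every limit point $x^*$ satisfies*
$$F(x^*)^TF'(x^*)^jF(x^*)=0\qquad\text{for all }j\ge1. \tag{20}$$
*If $F'(x^*)$ is range-symmetric, then $\nabla f(x^*)=0$.*

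(ii) *If every $F'(x_k)$ is normal, then, with $c$ from Theorem 3.2,*
$$\sum_k\frac{\|g_k\|^2}{m_k}\le\frac{f(x_0)}{c_1(1-\eta_{\max}^2)},\qquad\sum_k\|g_k\|^8\le\frac{L^6\|F(x_0)\|^6f(x_0)}{c^2c_1(1-\eta_{\max}^2)}.$$

**Proof.** Lemma 4.1 gives $\sum_k\|\tilde g_k\|^2\le f(x_0)/c_1$. Part (ii) now follows from (6) and (16).

For (i), put $A=F'(x^*)$ and $b=F(x^*)$. We may assume $b\ne0$. Pass to a subsequence converging to $x^*$ on which $m_k$ has a constant value $m$. For $1\le j\le m$,
$$F(x_k)^TF'(x_k)^jF(x_k)=\tilde g_k^TF'(x_k)^{j-1}F(x_k)\to0 .$$
Thus $b$ is orthogonal to $\mathcal S=\operatorname{span}\{Ab,\dots,A^mb\}$.

If these $m$ vectors were linearly independent, then $\rho_m$ would be continuous at $(A,b)$, with value $1$. This contradicts (1). They are therefore dependent, so $\mathcal S$ is invariant under $A$ and contains every $A^jb$ with $j\ge1$. This proves (20).

Now let $A$ be range-symmetric. Write $b=b_0+b_1$, with $b_0$ in the null space and $b_1$ in the range of $A$. These subspaces are orthogonal, and $A$ is invertible on its range. By the Cayley–Hamilton theorem, $b_1$ is a linear combination of the vectors $A^jb_1=A^jb$ with $j\ge1$. Hence $\|b_1\|^2=b^Tb_1=0$, and $A^Tb=A^Tb_0=0$. $\square$

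Part (i) applies at every limit point if $F$ is monotone. Indeed, if $A+A^T\succeq0$ and $Av=0$, then $v^T(A+A^T)v=0$, so $A^Tv=0$.

By part (ii), for normal Jacobians the number of outer iterations with $\|g_k\|>\varepsilon$ is $O(\varepsilon^{-8})$. It is $O(m\varepsilon^{-2})$ if $m_k\le m$ for all $k$. The constants involve neither $n$ nor any inverse of the Jacobian. The proof uses only A1, A2 and (18), so the theorem holds for any other globalization that satisfies (18).

The condition of range symmetry in (i) cannot be weakened.

**Proposition 4.1.** *Let $A$ be any real square matrix that is not range-symmetric. For every choice of the parameters of Method 4.1, there are a smooth $F$ and a point $x_0$ such that A1 and A2 hold, $x_k\to0$, $F'(0)=A$ and $\nabla f(0)\ne0$.*

**Proof.** Choose a unit vector $u$ with $Au=0$ and $A^Tu\ne0$, and put
$$F(x)=Ax+\sqrt{1+(u^Tx)^2}\;u .$$
The Jacobian is bounded and Lipschitz, so A1 holds. Also, $F'(0)=A$ and $\nabla f(0)=A^Tu$.

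At $x=\xi u$ with $\xi\ne0$, the Krylov subspace is $\operatorname{span}\{u\}$. GMRES finds the exact Newton step $-(1+\xi^2)u/\xi$, and we have $\tilde g=\xi u$ and $f=(1+\xi^2)/2$. If $\xi^2\le\theta_l^{N_b}/2$, every trial point in step 2 increases $f$.

Start from $x_0=\xi_0u$ with such a $\xi_0$. As long as $\xi_k\neq0$, the iterates are $x_k=\xi_ku$, where $|\xi_k|$ decreases and
$$\xi_{k+1}=\xi_k-\frac{\xi_k}{\lambda+\xi_k^2/(1+\xi_k^2)}\qquad\text{for some }\lambda\in\{\lambda_0,2\lambda_0,\dots\}.$$
These are countably many nonconstant rational maps. Only countably many $\xi_0$ can therefore reach $0$ in finitely many steps. For any other $\xi_0$, A2 holds, and (18) gives $\xi_k\to0$. $\square$

## 5. Examples

In the first three examples $b=e_1$, and $\mathcal E_j=\operatorname{span}\{e_1,\dots,e_j\}$.

**Example 5.1 (Equality in the first bound of (6)).** Let $0<r<1$ and $r'=\sqrt{1-r^2}$. Define an orthogonal matrix $U$ by
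$$Ue_1=re_1+r'e_2,\qquad Ue_j=e_{j+1}\ \ (1<j<n),\qquad Ue_n=r'e_1-re_2 .$$
The matrix $B=I-rU$ is normal, and
$$B^Te_1=r'^2e_1-rr'e_n. \tag{21}$$
Take $A=B$ and $m<n$. Then $\mathcal K_m=\mathcal E_m$, $\|g\|=r'$ and $\|g-\tilde g\|=r\|g\|$.

The orthogonal complement of $B\mathcal E_m$ in $\mathcal E_{m+1}$ is spanned by $e_1+r'\sum_{j=1}^mr^{-j}e_{j+1}$. This vector has norm $r^{-m}$, so $\rho_m=r^m$. Thus
$$\|g-\tilde g\|=\rho_m^{1/m}\|g\|\qquad\text{for every }m<n.$$

**Example 5.2 (The exponents in Theorem 3.2 are optimal).** Fix $\eta\in(0,1)$ and take the normal matrix $A=B^2$. For every $n$, its spectrum lies in
$$\Sigma=\{(1-rz)^2:|z|\le1\},$$
a compact subset of $\mathbb C\setminus(-\infty,0]$. By Runge's theorem, $1/z$ is a uniform limit of polynomials on $\Sigma$. By symmetry they may be taken real. Hence there is a real polynomial $p$ with $p(0)=1$ and $|p|\le\eta$ on $\Sigma$. Its degree $m$ does not depend on $n$. Choose $n\ge2m+1$. Then $\rho_m\le\eta$.

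By (21), $e_1^TBv=r'^2e_1^Tv$ for $v\in\mathcal E_{n-1}$. Since $\mathcal K_m\subset\mathcal E_{2m-1}$ and $B\mathcal K_m\subset\mathcal E_{2m}$, we may use this identity twice, which gives $\tilde g=r'^4e_1$. On the other hand,
$$\|g\|=\|Ae_1\|\ge|e_3^TAe_1|=r^2r',\qquad\|A\|\le4,\qquad\kappa(A)\le\Big(\frac{1+r}{1-r}\Big)^2\le\frac{16}{r'^4}.$$
Therefore
$$\frac{\|\tilde g\|}{\|g\|}\le\frac{r'^3}{r^2}\le\min\left\{\frac{64}{r^8}\Big(\frac{\|g\|}{\|A\|\,\|b\|}\Big)^3,\ \frac8{r^2}\,\kappa(A)^{-3/4}\right\}.$$
The left side tends to $0$ as $r\to1$. So neither the exponent $3$ in (16) nor the exponent $3/4$ in (17) can be lowered, for any fixed $\eta\in(0,1)$.

**Example 5.3 (Approximate normality is not enough).** Let $\chi>1$, $\eta\in(0,1)$, $\eta'=\sqrt{1-\eta^2}$ and $n=m+1$. Define an orthogonal matrix $O$ by
$$Oe_j=e_{j+1}\ \ (j<m),\qquad Oe_m=\eta'e_1+\eta e_{m+1},\qquad Oe_{m+1}=\eta e_1-\eta'e_{m+1}.$$
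Put $A=OD$, where $D=\operatorname{diag}(\chi^{-1},\dots,\chi^{-m},1)$.

The matrix $D^{-1}OD$ sends $e_j$ to $\chi e_{j+1}$ for $j<m$. It maps $\operatorname{span}\{e_m,e_{m+1}\}$ to $\operatorname{span}\{e_1,e_{m+1}\}$ with norm at most $\chi$. Hence $\|DO^TD^{-1}\|\le\chi$, that is,
$$\|A^Tv\|\le\chi\|Av\|\qquad\text{for all }v. \tag{22}$$
With $\chi=1$, this inequality would characterize normality.

Here $\|A\|=1$, $\kappa(A)=\chi^m$, $\mathcal K_m=\mathcal E_m$ and $\rho_m=\eta$. Moreover, $g=\eta'\chi^{-m}e_m+\eta e_{m+1}$, so
$$\|g\|\ge\eta,\qquad\|\tilde g\|=\eta'\chi^{-m}=\eta'/\kappa(A).$$
Letting $m\to\infty$ shows that (16) and (17) both fail in the class (22), for every $\chi>1$. In that class the order $1/\kappa$ of (2) is exact, and the factor $\Lambda_m\le\chi^m$ in (5) cannot be omitted.

**Example 5.4 (Theorem 4.1 fails for Method 2.1).** This example adapts Powell's observation that Newton's method with a line search can stall at a singular point [16]; see also [7,8]. Take the parameters of the experiments in [1], namely $\alpha=10^{-4}$, $\beta=0.4$ and $[\theta_l,\theta_u]=[0.1,0.5]$. Let $N_b\ge1$ be arbitrary, let $\bar\eta_k=0$, and put
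$$F(u,v)=(u,\ 1+v^2)^T,\qquad x_0=(\tfrac12,\tfrac12)^T.$$
All Jacobians are symmetric, and the level set is compact. The first full Newton step is rejected. Choosing $\theta$ slightly above $0.4$ gives an accepted point $(u_1,v_1)$ with $0<u_1<0.3$ and with $v_1<0$ as close to zero as we wish.

Suppose that $0<u_k<0.3$ and $0<|v_k|\le|v_1|$. Suppose also that the first component of $\Delta_{k-1}$ is negative and that the second has the sign of $v_k$. This holds for $k=1$. GMRES takes two steps, so
$$\tilde g_k=g_k=(u_k,\ 2v_k(1+v_k^2))^T.$$
By the sign conditions, $\Omega_k=\mathbb R^2$. Hence $d_k$ is the Newton step.

Write a step length as $t=2\sigma v_k^2/(1+v_k^2)$. The trial point is then $((1-t)u_k,(1-\sigma)v_k)$. For $\sigma\ge3$, $f$ increases by at least $\sigma v_k^2(\sigma-2-2u_k^2)>0$. If $|v_1|$ is small enough, this rejects every trial in step 2.

Every number in $(0,\frac12]$ is a product of factors from $[0.1,0.5]$. In step 3 we may therefore backtrack to $\sigma=\frac32$, and all earlier trials have $\sigma\ge3$. At $\sigma=\frac32$,
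$$f(x_k+\Delta_k)-f(x_k)\le-\tfrac34v_k^2,\qquad-4v_k^2\le g_k^T\Delta_k<0,\qquad\nabla f(x_k+\Delta_k)^T\Delta_k\ge\big(\tfrac32-3u_k^2\big)v_k^2>0 .$$
So (4) holds, and
$$v_{k+1}=-\tfrac12v_k,\qquad u_{k+1}=\Big(1-\frac{3v_k^2}{1+v_k^2}\Big)u_k .$$
The induction hypotheses are preserved. For these admissible backtracking factors, $x_k\to(u^*,0)^T$ with $u^*>0$, and the gradient at the limit is $(u^*,0)^T\ne0$.

## 6. Conclusions

For normal Jacobians, the inexact Newton condition forces the GMRES subspace to contain a definite part of the gradient, without any restriction on conditioning. The relative error of the projected gradient is at most $\eta^{1/m}$. After normalization, its norm is at least a constant times $\sqrt{1-\eta^2}\,\|g\|^4$, and the exact power of the condition number in the Brown–Saad estimate is $3/4$. For general Jacobians, under A1 and A2, range symmetry is the precise condition on the limiting Jacobian that makes limit points of the regularized NGQCGB method stationary.

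We have not determined the best constant in Theorem 3.2, and we do not claim that the iteration bound $O(\varepsilon^{-8})$ is attained. Restarted and preconditioned variants use different subspaces and require a separate analysis.
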